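# Maximum Distance Games with Communication Interests: Sharp Constants on Trees and Tight Bounds on Hyperbolic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the basic network creation game with interests, each of $n$ peers may swap one or several incident links to reduce its maximum distance to the peers it is interested in. Cord-Landwehr, Hüllmann, Kling, and Setzer (SAGT 2012) showed that the worst private cost and the price of anarchy are $\Theta(\sqrt n)$ on trees, while the price of anarchy is $\Theta(n)$ on general networks. We sharpen and generalize their theorem for trees.

For $n\ge3$, the largest private cost in a tree equilibrium is exactly $\lfloor\sqrt{n-2}\rfloor+1$. The price of anarchy on trees is, up to an additive constant,
$$\tfrac14\sqrt{71-17\sqrt{17}}\cdot\sqrt n\;=\;0.2381\ldots\sqrt n .$$
For equilibria that are $\delta$-hyperbolic, $0\le\delta\le n$, the price of anarchy is $\Theta(\sqrt{(\delta+1)n})$. The known bounds for trees and for general networks are the two ends of this range. Finally, if all peers are interested in each other, every equilibrium has diameter $\mathcal O(n^{0.787})$. Thus the price of anarchy for complete interests is sublinear, which answers a question of the same authors.

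## 1 Introduction

Network creation games ask how good a network can be when its participants choose their links selfishly. In the model of Fabrikant et al. [8], links are bought at a fixed price. The *basic network creation game* (BNCG) of Alon et al. [2] has no prices, and a player may only exchange an incident link for another one. Cord-Landwehr et al. [6] added *interests* to this game, so that each player cares only about its distances to certain other players.

The main theorem of [6] concerns players who minimize their maximum distance. It bounds the cost of every player in a tree equilibrium by $\mathcal O(\sqrt n)$, which leads to a price of anarchy of $\Theta(\sqrt n)$. The proofs leave a factor of two open for the private cost, and a factor of more than eleven for the price of anarchy. They also rely on the network being a tree, and a single long cycle can raise the price of anarchy to $\Theta(n)$. We close both gaps, and we determine how the guarantee degrades as the distances in the network become less tree-like.

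### 1.1 Model & Notions

We use the MAX-version of the game in [6]. There is a set $V$ of $n$ players (nodes) and an undirected *interest graph* $(V,I)$ without isolated nodes. The neighbors of $v$ in this graph form the set $I(v)$ of its *interests*. The players communicate through a connected simple *connection graph* $G=(V,E)$ with distance function $d$. The *private cost* of $v$ and the *social cost* of $G$ are
$$c(v):=\max_{x\in I(v)}d(v,x),\qquad c(G):=\sum_{v\in V}c(v).$$
Since interests are mutual, $c(x)\ge d(v,x)$ for all $x\in I(v)$.

The *swap* $v:[u\to w]$ replaces the edge $\{v,u\}$ by a new edge $\{v,w\}$. An *improving step* of $v$ consists of one or more simultaneous swaps of $v$ that keep the graph connected and decrease $c(v)$. A *MAX-equilibrium* is a connection graph without improving steps. We call a connection graph *swap-stable* if it has no improving step consisting of a single swap. Every MAX-equilibrium is swap-stable.

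Let $\mathrm{OPT}$ be the least social cost of a connected graph on $V$ with $|E|$ edges. If $G$ is a tree, this is the minimum over all trees. A graph containing a spanning star shows that $n\le\mathrm{OPT}\le2n$. The *price of anarchy* on a class of graphs is the maximum of $c(G)/\mathrm{OPT}$ over all interest graphs on $n$ nodes and all MAX-equilibria $G$ in the class. The class does not restrict the players' deviations.

We measure tree-likeness by Gromov's hyperbolicity [9]. Write
$$(x|y)_v:=\tfrac12\big(d(v,x)+d(v,y)-d(x,y)\big).$$
For an integer $\delta\ge0$, the graph is *$\delta$-hyperbolic* if all nodes $v,x,y,z$ satisfy
$$(x|z)_v\ \ge\ \min\{(x|y)_v,(y|z)_v\}-\delta .$$
Trees are $0$-hyperbolic, and every connected graph on $n$ nodes is $n$-hyperbolic.

### 1.2 Related Work

Demaine et al. [7] introduced the maximum distance objective for the game with edge prices. Schlegel [12] recently showed that its price of anarchy is not constant. Halevi and Mansour [10] studied restricted interests with edge prices and sums of distances.

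For the BNCG with the maximum distance objective, Alon et al. [2] proved that equilibrium trees have diameter at most three. They also constructed swap-stable graphs of diameter $\Theta(\sqrt n)$. Later work addresses dynamics [11], local information [13], and equilibria of the sum version in special graph classes [1].

The closest work is [6], whose model is treated again in [5, Chapter 3]. The proofs in [6] bound the private cost on trees by $(2+o(1))\sqrt n$, and give examples with cost $\sqrt{n-2}+1$. For the price of anarchy, they place the coefficient of $\sqrt n$ between $1/(4\sqrt2)\approx0.177$ and $2$. The authors also ask whether the price of anarchy on general graphs is sublinear when the interest graph is complete. We know of no later improvement of these bounds and no answer to this question.

We use three ideas from [6]. Our witnesses strengthen their T-configurations, our descents are a variant of their MAX-arrangements, and our lower bounds on trees use their caterpillar with duplicated leaves. Lemma 2.13 is related to the fact that the radius of a set in a hyperbolic graph is about half its diameter, see Chepoi et al. [4]. Bounding a diameter through the growth of balls is standard in this area [2, 7]. The principle behind Section 3, that branching at all scales forces dimension greater than one, appears in Azzam's work on metric spaces [3]. All our proofs are self-contained.

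### 1.3 Our Contribution

On trees, we show that the worst private cost is exactly $\lfloor\sqrt{n-2}\rfloor+1$ for $n\ge3$, so the example in [6] is optimal (Theorems 2.1 and 2.4). We then prove that the price of anarchy on trees is $\kappa\sqrt n\pm\mathcal O(1)$, where
$$\kappa:=\tfrac14\sqrt{71-17\sqrt{17}}$$
(Theorem 2.5). For this it is not enough to bound the equilibrium cost, because the optimum varies between $n$ and $2n$. We show that a cheap optimum forces many nodes to be comparatively cheap in the equilibrium too.

Next, we extend the private cost bound to $\mathcal O(\sqrt{(\delta+1)n})$ for $\delta$-hyperbolic swap-stable graphs, $0\le\delta\le n$. Planar MAX-equilibria attain this order for every such $\delta$, even for the price of anarchy (Theorem 2.11).

Finally, for complete interests we bound the diameter of every swap-stable graph by $\mathcal O(n^{0.787})$ (Theorem 3.1). We do not claim that this exponent is optimal.

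## 2 Maximum Distance Games on Trees and Hyperbolic Graphs

In Sections 2.1 and 2.3, $T$ is a tree in a MAX-equilibrium. We write $[u,v]$ for its path from $u$ to $v$.

### 2.1 An Exact Private Cost Upper Bound

**Theorem 2.1** *In a MAX-equilibrium tree on $n\ge3$ nodes, every node $v$ has $c(v)\le\lfloor\sqrt{n-2}\rfloor+1$.*

*Outline of the proof:* A node of high cost has distant interests in two directions. Hence a long path between two interests continues beyond each of its ends. We count the nodes beyond each end by induction.

**Lemma 2.2 (Witnesses)** *Every node $v$ with $c(v)\ge2$ has two distinct interests $x,y$, both at distance at least $c(v)-1$, such that $[v,x]$ and $[v,y]$ share exactly one edge.*

**Proof.** Suppose not. Consider a component $C$ of $T-v$ containing an interest $x$ at distance $c(v)$, and let $[v,x]$ begin with $v,u,w$. By assumption, every interest in $C$ at distance at least $c(v)-1$ is reached through $w$. The swap $v:[u\to w]$ brings these interests closer by one. The other interests in $C$ have distance at most $c(v)-2$ and move away by at most one. Distances from $v$ to other components do not change. Performing such a swap simultaneously for all these components $C$ is an improving step, a contradiction. □

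We fix such a pair for each $v$ with $c(v)\ge2$ and call its members the *witnesses* of $v$. Their paths from $v$ cannot both begin with the same two edges. Therefore:

> $(\ast)$ For every node $p$, some witness $z$ of $v$ is such that $[v,z]$ and $[v,p]$ share at most one edge.

For $d(p,q)\ge3$, let $W(p,q)$ be the set of nodes $x$ for which $[q,x]$ and $[q,p]$ share at most one edge. Equivalently, $[p,x]$ contains the neighbor of $q$ on $[p,q]$.

**Lemma 2.3** *If $\{p,q\}\in I$ and $d(p,q)\ge k\ge3$, then $|W(p,q)|\ge f(k):=2+(k-1)(k-2)/2$.*

**Proof.** We use induction on $k$. By $(\ast)$, the node $q$ has a witness $z$ with $[q,z]\subseteq W(p,q)$. This path has length $e\ge c(q)-1\ge k-1$. For $k=3$ it supplies the required $f(3)=3$ nodes.

Let $k\ge4$, so that $e\ge3$. For each $x\in W(q,z)$, the path $[q,x]$ starts with the same two edges as $[q,z]$. Thus $W(q,z)\subseteq W(p,q)$. Moreover, the first $e-1$ nodes of $[q,z]$ lie outside $W(q,z)$. Hence $|W(p,q)|\ge f(k-1)+k-2=f(k)$. □

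**Proof of Theorem 2.1.** Put $D:=c(v)$. The claim is clear for $D\le2$. Otherwise take $x\in I(v)$ at distance $D$. The sets $W(v,x)$ and $W(x,v)$ are disjoint, and $D-3$ nodes of $[v,x]$ belong to neither. Therefore
$$n\ge2f(D)+D-3=(D-1)^2+2.\qquad\square$$

### 2.2 The Bound is Attained for Every $n\ge 3$

The following tree is the caterpillar of [6] with duplicated leaves. We choose the interests so that the optimum is also small. A *twin* of a leaf is a new leaf with the same neighbor and the same interests.

**Theorem 2.4** *Let $D\ge2$ and $n\ge n_D:=(D-1)^2+2$. There are interests on $n$ nodes and a MAX-equilibrium tree in which at least $n-n_D+1$ nodes have private cost $D$. For $D\ge4$, they also satisfy $\mathrm{OPT}\le2n-(D-2)^2$.*

**Proof.** Take a path $s_0,\dots,s_N$ with $N:=(D-2)^2$, called the spine. Attach leaves $z_1,\dots,z_{2D-2}$ in this order along it, starting at $s_0$. The gaps between successive attachment points are
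$$0,1,\dots,D-2,\dots,1,0 .$$
They sum to $N$, so the last leaf is attached to $s_N$. The tree has $n_D$ nodes.

The interests are the pairs $\{z_i,z_{i+1}\}$, the pairs $\{s_0,z_1\}$ and $\{s_N,z_{2D-2}\}$, and the spine edges. For $D\ge4$ we omit the interest $\{s_1,s_2\}$; every node still has an interest. Finally, add $n-n_D$ twins of $z_{D-1}$. This leaf and its twins have cost $D$.

Spine nodes have cost $1$ and cannot improve. Every leaf of cost $k$ has two interests at distance $2k-3$ from each other. For $1<i<2D-2$, these are $z_{i-1}$ and $z_{i+1}$, because the two gaps next to $z_i$ are $k-2$ and $k-3$. For $z_1$ we have $k=2$ and take $s_0$ and $z_2$. The last leaf is symmetric, and twins inherit the property. Moving a leaf changes no distance between other nodes. Its new neighbor is therefore at distance at least $k-1$ from one of these two interests, and the leaf does not improve.

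For $D\ge4$, consider the tree formed by all interest edges that meet the spine, together with a star on all nodes outside the spine. In it, spine nodes have cost $1$ and all other nodes have cost at most $2$. This proves the bound on $\mathrm{OPT}$. □

Taking $D=\lfloor\sqrt{n-2}\rfloor+1$ gives equality in Theorem 2.1.

### 2.3 The Price of Anarchy up to an Additive Constant

**Theorem 2.5** *The price of anarchy on trees is at most $\kappa\sqrt n+7$ and at least $\kappa\sqrt n-\mathcal O(1)$.*

Call a node *light* if its cost in $T$ is at most $5$, and *heavy* otherwise. Let $\ell$ be the number of light nodes and $L$ the diameter of $T$. Put $a(v):=c(v)-5$.

*Outline of the proof:* Following witnesses leads from any heavy node to a light one, along a sequence that we call a descent. Lemmas 2.7 and 2.8 show that all costs are at most $\sqrt\ell+5$. The average cost on a descent is smaller, by a factor of about $2-\sqrt2$ (Lemma 2.9). Lemma 2.10 shows that disjoint descents cover at least $2n-\mathrm{OPT}$ nodes. It remains to optimize over $\ell$ and the number of covered nodes.

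**Definition 2.6 (Descent)** *A* descent *is a sequence $v_0,\dots,v_m$, $m\ge0$, with the following properties. The node $v_m$ is light. For $i<m$, the node $v_i$ is heavy and $v_{i+1}$ is one of its witnesses. For $0<i<m$, the paths $[v_i,v_{i-1}]$ and $[v_i,v_{i+1}]$ share at most one edge.*

**Lemma 2.7**

1. *The nodes of a descent are distinct. Every heavy node $v$ starts two descents that meet only in $v$.*
2. *A descent $v_0,\dots,v_m$ with $m\ge1$ has $a(v_m)=0$. For all $i<m$ it satisfies $a(v_{i+1})\ge a(v_i)-1$ and*
$$\sum_{j=i}^m a(v_j)+\frac{a(v_i)^2}{2}\le L.\tag{1}$$
3. *Every heavy node has $a(v)\le\sqrt L$.*

**Proof.** Consider any sequence $w_0,\dots,w_k$ in which successive nodes have distance at least $3$, and in which $[w_i,w_{i-1}]$ and $[w_i,w_{i+1}]$ share at most one edge for $0<i<k$. Concatenate the paths $[w_i,w_{i+1}]$. Whenever two successive paths share an edge, delete both traversals of it. Each path loses at most two edges and keeps at least one. The resulting walk never immediately reverses an edge, so it is a path in the tree. Thus
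$$d(w_0,w_k)\ge\sum_{i<k}\big(d(w_i,w_{i+1})-2\big).\tag{2}$$
Applied to contiguous subsequences, (2) shows that the $w_i$ are distinct.

Start with a heavy node $v$ and either of its witnesses. By $(\ast)$, we can extend the sequence as long as its last node is heavy. Every step has length at least $5$, so no node repeats and we obtain a descent. Now take any two descents from $v$ through different witnesses. Reversing one and joining them at $v$ gives a sequence to which (2) applies. This proves part 1.

We have $c(v_{i+1})\ge d(v_i,v_{i+1})\ge c(v_i)-1$. This gives $a(v_{i+1})\ge a(v_i)-1$ and $a(v_m)=0$. On any descent from a heavy node $v$, the function $a$ therefore takes each of the values $1,\dots,a(v)$, and its sum is at least $a(v)^2/2$.

Join the descent $v_i,\dots,v_m$ to a descent through the other witness of $v_i$. A step from a heavy node $w$ to its witness contributes at least $c(w)-3\ge a(w)$ to (2). This proves (1). For $i=0$, the left side of (1) is at least $a(v_0)^2$, which proves part 3. □

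The next lemma is the place where we need "exactly one edge" in Lemma 2.2, and hence simultaneous swaps.

**Lemma 2.8** *We have $\ell\ge L+1$.*

**Proof.** Let $P$ be a path of length $L$. Call the components of $T-P$ *branches*; each is attached to one node of $P$.

Let $v\in P$ be heavy, and let $u$ be the neighbor of $v$ on the paths to its witnesses. The witnesses lie in different components of $T-u$, neither of which contains $v$. If $u\notin P$, both lie in a branch attached to $v$. If $u\in P$, then $P$ meets at most two components of $T-u$, and one of these contains $v$. In this case some witness lies in a branch attached to $u$. In both cases, the branch contains a node at distance at least $4$ from $P$. Assign $v$ to this branch.

A branch receives at most three nodes, namely its attachment node and the neighbors of that node on $P$. It therefore suffices to find three light nodes in every branch that receives one.

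Let $t_0$ be a node of the branch farthest from $P$, and let $t_0,t_1,\dots,t_4$ begin its path to $P$. Suppose that $t_j$ is heavy for some $j\le2$. By $(\ast)$ with $p=t_{j+2}$, it has a witness in the subtree hanging from $t_{j+1}$, away from $P$. This subtree has height $j+1$, so the witness is within distance $j+2\le4$ of $t_j$. But witnesses of heavy nodes have distance at least $5$. Hence $t_0,t_1,t_2$ are light. □

From now on, put $r:=\sqrt\ell$ and $\lambda:=(2-\sqrt2)\,r$. Note that $r^2-2\lambda r+\lambda^2/2=0$.

**Lemma 2.9 (Average Cost)** *The $m$ heavy nodes of a descent $v_0,\dots,v_m$ have total cost at most $(\lambda+7)m$.*

**Proof.** Assume $m\ge1$, so that $L\ge6$ and $r>2$. Put $b_j:=a(v_{m-j})$ and $S_j:=b_1+\dots+b_j$. Lemmas 2.7 and 2.8 give
$$b_j\le j,\qquad S_j+b_j^2/2\le r^2 .$$
We must show that $S_m\le(\lambda+2)m$. Let $k:=\lfloor r\rfloor-1$. If $m\le k$, then $S_m\le m(m+1)/2\le mr/2\le\lambda m$.

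Suppose $m>k$, and put $h_j:=\sqrt{2(r^2-S_j)}\ge b_j$. Then
$$h_{j-1}^2=h_j^2+2b_j\le(h_j+1)^2,$$
so $h_j\ge h_{j-1}-1$. From $S_k\le k(k+1)/2\le r^2/2$ we get $h_k\ge r$. Hence $h_m\ge r-(m-k)\ge2r-m-2$. Using $h_m^2\ge2\lambda h_m-\lambda^2$, we obtain
$$S_m=r^2-\frac{h_m^2}2\ \le\ r^2-\lambda(2r-m-2)+\frac{\lambda^2}2\ =\ \lambda(m+2).$$
Since $m\ge\lfloor r\rfloor\ge2r/3\ge\lambda$, this is at most $(\lambda+2)m$. □

We now relate the descents of the equilibrium to the optimum.

**Lemma 2.10 (Packing)** *Let $T^*$ be any tree on $V$. There are pairwise disjoint descents of $T$ that cover at least $2n-c(T^*)$ nodes.*

**Proof.** Write $d^*$ and $c^*$ for distances and private costs in $T^*$. Root $T^*$ arbitrarily. Let $V_v$ be the node set of the subtree rooted at $v$, and let $p(v)$ be the parent of $v$. Call a non-root node $v$ *open* if an interest joins some $z\in V_v$ to a node outside $V_v\cup\{p(v)\}$. All other nodes are *closed*.

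If $z$ makes $v$ open, then $d^*(z,v)\le c^*(z)-2$. So $z$ makes at most $c^*(z)-1$ nodes open. In total, at most $c(T^*)-n$ nodes are open, and at least $2n-c(T^*)$ are closed.

Every closed node $v$ starts a descent contained in $V_v$. This is clear if $v$ is light or the root. Otherwise, one of the two descents in Lemma 2.7(1) avoids $p(v)$. Its steps are interests, so it cannot leave $V_v$.

Process the closed nodes $v$ in order of nondecreasing depth, and define a node $\varphi(v)$ as follows.

- If no descent chosen so far meets $V_v$, choose a descent from $v$ inside $V_v$, and put $\varphi(v):=v$.
- Otherwise, take a chosen descent that meets $V_v$, and let $\varphi(v)$ be its first node in $V_v$. By the processing order, this descent starts outside $V_v$. Since $v$ is closed, the predecessor of $\varphi(v)$ on it is $p(v)$.

The chosen descents are disjoint and contain all nodes $\varphi(v)$. We can recover $v$ from $z=\varphi(v)$. If $z$ is the first node of its descent, then $v=z$. Otherwise, $v$ is that child in $T^*$ of the predecessor of $z$ whose subtree contains $z$. So $\varphi$ is injective, and the lemma follows. □

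**Proof of Theorem 2.5.** Apply Lemma 2.10 to an optimal tree. Let $k\in[0,n-\ell]$ be the number of covered heavy nodes. At most $\ell+k$ nodes are covered, so
$$\mathrm{OPT}\ge2n-\ell-k\ge n .$$
By Lemma 2.9, the covered heavy nodes cost at most $(\lambda+7)k$ in total. By Lemmas 2.7 and 2.8, every other heavy node costs at most $r+5$. Hence
$$\frac{c(T)}{\mathrm{OPT}}\le\frac{\lambda k+r(n-\ell-k)}{2n-\ell-k}+7 .$$
The fraction is a quotient of affine functions of $k$, so it is largest at $k=0$ or at $k=n-\ell$. With $x:=\ell/n$, it is therefore at most
$$\sqrt n\cdot\max\Big\{\frac{\sqrt x\,(1-x)}{2-x},\ (2-\sqrt2)\sqrt x\,(1-x)\Big\}.$$
The second term is at most $(2-\sqrt2)\cdot2/(3\sqrt3)<0.226<\kappa$. On $(0,1)$, the derivative of the first term has the sign of $x^2-5x+2$. Its maximum is thus attained at $x_0:=(5-\sqrt{17})/2$ and equals
$$\sqrt{x_0}\cdot\frac{7-\sqrt{17}}8=\kappa .$$
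This proves the upper bound.

For the lower bound, let $n$ be large and apply Theorem 2.4 with $D:=\lfloor\sqrt{x_0n}\rfloor$. The resulting ratio is at least
$$\frac{(n-D^2)D}{2n-(D-2)^2}=\frac{\sqrt{x_0}\,(1-x_0)}{2-x_0}\sqrt n-\mathcal O(1)=\kappa\sqrt n-\mathcal O(1).\qquad\square$$

### 2.4 The Price of Anarchy on Hyperbolic Graphs

We now allow the connection graph to contain cycles.

**Theorem 2.11** *In a swap-stable $\delta$-hyperbolic graph of diameter $L$, every node $v$ has*
$$c(v)\le2\sqrt{(\delta+1)L}+8(\delta+1).$$
*For $0\le\delta\le n$, the price of anarchy on $\delta$-hyperbolic graphs is $\Theta(\sqrt{(\delta+1)n})$, with absolute constants. The lower bound is attained by planar graphs.*

The first lemma holds for arbitrary connection graphs.

**Lemma 2.12** *Let $G$ be swap-stable and $k:=d(v,w)\ge2$. Then some $y\in I(v)$ satisfies $d(v,y)\ge c(v)-k+1$ and $d(w,y)\ge c(v)-1$.*

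**Proof.** Let $u$ follow $v$ on a shortest path to $w$. The swap $v:[u\to w]$ preserves connectivity. Let $d'$ be the distance after it. By stability, some $y\in I(v)$ has $d'(v,y)\ge c(v)$. Since $d'(v,u)\le k$, we have $d'(v,y)\le d(v,y)+k-1$. This gives the first inequality.

Consider a shortest path from $w$ to $y$ in $G$. If it avoids $v$, then $d'(v,y)\le1+d(w,y)$. Otherwise, its part after $v$ avoids $u$, because $d(w,u)<d(w,v)$. In that case $d'(v,y)\le d(w,y)$. Both cases give the second inequality. □

**Lemma 2.13** *Let $G$ be swap-stable and $\delta$-hyperbolic, and put $\Delta:=\delta+1$. If $c(v)\ge2\Delta$, then for every node $p$ there is $z\in I(v)$ with*
$$c(z)\ge c(v)-2\Delta\qquad\text{and}\qquad d(p,z)\ge d(p,v)+c(v)-8\Delta .$$

**Proof.** Take $x\in I(v)$ at distance $c(v)$. Let $w$ be at distance $2\Delta$ from $v$ on a shortest path to $x$, and take $y$ from Lemma 2.12. Then $(w|x)_v=2\Delta$ and $(w|y)_v\le\Delta+\frac12$. By hyperbolicity,
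$$\min\{(w|x)_v,(x|y)_v\}\le(w|y)_v+\delta<2\Delta ,$$
so $(x|y)_v<2\Delta$. A second application gives $\min\{(x|p)_v,(p|y)_v\}<3\Delta$. Thus some $z\in\{x,y\}$ has $d(p,z)\ge d(p,v)+d(v,z)-6\Delta$. Both claims follow from $c(z)\ge d(v,z)\ge c(v)-2\Delta$. □

For the lower bound, we replace the spine of the caterpillar by a cylinder. This lets the costs fall by $h$ in each step instead of by one.

**Lemma 2.14** *Let $h,q\ge1$ be integers and $n\ge54hq^2$. There are interests on $n$ nodes and a planar $24h$-hyperbolic MAX-equilibrium in which at least $n/2$ nodes have private cost at least $qh$.*

**Proof.** *Construction:* We first build a *frame* of nodes $(\theta,t)$, with angle $\theta\in\mathbb Z_{6h}$ and height $t$.

- For each $t\in\{0,h,\dots,q^2h\}$, the nodes $(\theta,t)$ with $\theta\in\mathbb Z_{6h}$ form a cycle in their natural order, called a *ring*.
- For each $\theta\in\{0,2h,4h\}$, the nodes $(\theta,0),(\theta,1),\dots,(\theta,q^2h)$ form a path, called a *rail*.

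Let $A:=\{h,3h,5h\}$. Choose heights $0=t_1\le\dots\le t_{2q+2}=q^2h$ with successive gaps
$$0,h,\dots,qh,\dots,h,0 .$$
For each $j$, add a set $Z_j$ of three leaves, attached to the nodes $(\alpha,t_j)$ with $\alpha\in A$. The interests are the frame edges and all pairs between $Z_j$ and $Z_{j+1}$.

So far there are at most $6h(q^2+1)+3hq^2+6q+6\le27hq^2\le n/2$ nodes. Let all remaining nodes be twins of one leaf in $Z_{q+1}$. Drawing the rings concentrically shows that the graph is planar.

*Costs:* Frame nodes have cost $1$. Writing $\|\cdot\|$ for the cyclic distance in $\mathbb Z_{6h}$, we have
$$d\big((\theta,t),(\theta',t')\big)\ge\|\theta-\theta'\|+|t-t'| .\tag{3}$$
Any two angles in $A$ are at distance $h$ from a common rail. Together with (3), this shows that a leaf in $Z_j$ has cost exactly $kh+2h+2$, where $kh$ is the largest gap next to $t_j$. In particular, the twins have cost more than $qh$.

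*Equilibrium:* Suppose that a leaf in $Z_j$, or a twin of it, moves its edge to $w$. It has at least two interests, so attaching to another leaf is no better than attaching to that leaf's neighbor. We may thus assume that $w=(\theta,t)$ is in the frame.

Put $e(\theta):=\max_{\alpha\in A}\|\theta-\alpha\|$. The angle opposite to $\theta$ is within distance $h$ of $A$, so $e(\theta)\ge2h$. For a rail angle, $e(\theta)=3h$. By (3), the new cost is at least
$$2+e(\theta)+\max_{i=j\pm1}|t-t_i| ,$$
where only existing indices $i$ are used.

For $j\in\{1,2q+2\}$ we have $k=0$, and this is no improvement. For all other $j$, we have $t_{j+1}-t_{j-1}=(2k-1)h$, so the last term is at least $(k-\frac12)h$. If $w$ is on a ring, that term is a multiple of $h$ and hence at least $kh$. Otherwise $w$ is on a rail and $e(\theta)=3h$. In both cases, the new cost is at least $kh+2h+2$.

*Hyperbolicity:* By (3), the rail at angle $0$ is a shortest path, so its nodes satisfy the hyperbolicity condition with constant $0$. Every node is within distance $4h$ of this rail. Replacing nodes by nearest nodes of the rail changes distances by at most $8h$, and the quantities $(x|y)_v$ by at most $12h$. Hence the graph is $24h$-hyperbolic. □

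**Proof of Theorem 2.11.** Put $v_0:=v$, and assume that $M:=c(v)-8\Delta$ is positive. Let $m:=\lceil M/(2\Delta)\rceil$. For $i=0,\dots,m-1$, apply Lemma 2.13 to $v_i$ with $p=v_0$ to obtain $v_{i+1}$. This is possible because, inductively, $c(v_i)\ge c(v)-2\Delta i>8\Delta$. We get
$$L\ge d(v_0,v_m)\ge\sum_{i=0}^{m-1}(M-2\Delta i)\ge\int_0^{M/(2\Delta)}(M-2\Delta s)\,ds=\frac{M^2}{4\Delta}.$$
This is the private cost bound. Since $L,\delta\le n$ and $\mathrm{OPT}\ge n$, the price of anarchy is $\mathcal O(\sqrt{(\delta+1)n})$.

For $\delta<54$, the lower bound follows from Theorem 2.5. For $54\le\delta\le n$, apply Lemma 2.14 with $h:=\lfloor\delta/54\rfloor$ and $q:=\lfloor\sqrt{n/(54h)}\rfloor\ge1$. Since $\mathrm{OPT}\le2n$, the ratio is at least $qh/4=\Omega(\sqrt{\delta n})$. □

## 3 Structure of Equilibria with Complete Interests

In this section the interest graph is complete, and we make no assumption on hyperbolicity. Put $\beta:=1+\sqrt2$ and $\gamma:=\log_\beta2=0.7864\ldots$

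**Theorem 3.1** *For complete interests, every swap-stable graph has diameter*
$$\mathcal O\big(n^{\gamma}(\log n)^{1-\gamma}\big)\subseteq\mathcal O(n^{0.787}).$$
*The same bound holds for the price of anarchy with complete interests on general graphs.*

The max equilibria of Alon et al. [2] are swap-stable, so the diameter bound applies to them as well.

*Outline of the proof:* Every node is close to a short cycle. An edge of this cycle can be swapped away at little loss, which implies that any two nodes are almost maximally far from a common third node. Paths to such third nodes force the graph to branch at every scale.

Let $G$ be swap-stable with diameter $L$. Put $\rho:=6\lceil\log_2n\rceil$ and $\varepsilon:=2\rho+1$. We may assume that $L\ge2\varepsilon$, since otherwise the bound holds.

Every node $w$ has $c(w)\ge L-1$, as was observed in [2]. Indeed, take $v$ with $c(v)=L$. If $d(v,w)\le1$, use the triangle inequality. Otherwise use Lemma 2.12.

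**Lemma 3.2** *For every node $o$, the nodes within distance $\rho$ of $o$ induce a graph containing a cycle.*

**Proof.** Suppose that they induce a tree, and root it at $o$. Call a node *deep* if its subtree contains a node of depth $\rho$. The root is deep, since $c(o)\ge L-1\ge\rho$. We claim that every deep node $v$ of depth at most $\rho-6$ has at least two deep descendants six levels below it. This gives at least $2^{\rho/6}\ge n$ nodes of depth $\rho$, a contradiction.

Assume that $w$ is the only such descendant. Let $v=p_0,p_1,\dots,p_6=w$ be the tree path, which is a shortest path in $G$. The swap $v:[p_1\to w]$ preserves connectivity. Let $d'$ be the distance after it. For any node $y$, take a shortest path $Q$ from $p_3$ to $y$ in $G$.

If $Q$ contains $v$ or $w$, its part from that node onward has length at most $L-3$ and avoids $p_1$. Thus $d'(v,y)\le L-2$.

Otherwise, $Q$ stays in the subtree of $v$. To leave it, $Q$ would have to reach $v$ or a node of depth $\rho$, and within this subtree it can reach depth $\rho$ only through $w$. Hence $d(v,y)\le\rho$ and $d'(v,y)\le\rho+5\le L-2$.

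The swap therefore reduces the cost of $v$ to at most $L-2$. This contradicts stability and proves the claim. □

**Lemma 3.3 (Common Distant Node)** *For any two nodes $o,w$, there is a node $y$ with $d(o,y)\ge L-\varepsilon$ and $d(w,y)\ge L-\varepsilon$.*

**Proof.** Fix a breadth-first search tree from $o$. By Lemma 3.2, some edge $\{v,u\}$ outside this tree has both ends within distance $\rho$ of $o$. Deleting it preserves all distances from $o$. It also leaves a path of length at most $2\rho$ from $v$ to $u$, so no distance grows by more than $2\rho-1$.

If $d(v,w)\le1$, a node $y$ farthest from $v$ has the required properties. Otherwise, let $d'$ be the distance after the swap $v:[u\to w]$. By stability, some node $y$ satisfies
$$L-1\le d'(v,y)\le\min\{\rho+d(o,y),\ 2\rho+d(w,y)\}.\qquad\square$$

Put $R_j:=\varepsilon(2^j-1)$, so that $R_j=2R_{j-1}+\varepsilon$. Call a node *$j$-central* if it is the midpoint of a shortest path of length $2R_j$. Let $B_j(x)$ be the set of nodes at distance less than $R_j$ from $x$.

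**Lemma 3.4 (Growth)** *If $j\ge1$ and $x$ is $j$-central, then $|B_j(x)|\ge\varepsilon\beta^{j-1}$.*

**Proof.** The path through $x$ gives $|B_j(x)|\ge2R_j-1$, which suffices for $j\le2$.

Let $j\ge3$, and let $v,w$ be the two nodes of this path at distance $R_{j-1}$ from $x$. Both are $(j-1)$-central. The sets $B_{j-1}(v)$ and $B_{j-1}(w)$ are disjoint subsets of $B_j(x)$.

Apply Lemma 3.3 to $v,w$ to obtain $y$. Since $L\ge2R_j$, we have
$$d(x,y)\ge L-\varepsilon-R_{j-1}\ge R_j .$$
Let $p$ be the node at distance $s:=R_{j-1}+R_{j-2}+\varepsilon$ from $x$ on a shortest path to $y$. We have $s\ge R_{j-2}$ and $s+R_{j-2}=2R_{j-1}\le R_j$. So $p$ is $(j-2)$-central, and $B_{j-2}(p)\subseteq B_j(x)$. Furthermore,
$$d(p,v)\ge d(v,y)-d(p,y)\ge(L-\varepsilon)-(L-s)=R_{j-1}+R_{j-2},$$
and the same holds for $w$. Hence $B_{j-2}(p)$ is disjoint from the other two sets. By induction,
$$|B_j(x)|\ge2\varepsilon\beta^{j-2}+\varepsilon\beta^{j-3}=\varepsilon\beta^{j-1}.\qquad\square$$

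**Proof of Theorem 3.1.** Let $j\ge1$ be the largest index with $2R_j\le L$. A $j$-central node exists, so $n\ge\varepsilon\beta^{j-1}$. Consequently,
$$L<2R_{j+1}<8\varepsilon\,2^{j-1}\le8\varepsilon\,(n/\varepsilon)^{\gamma}.$$
Since $\varepsilon=\mathcal O(\log n)$, this is the diameter bound. The bound on the price of anarchy follows from $c(G)\le nL$ and $\mathrm{OPT}\ge n$. □

## 4 Outlook and Future Work

We determined the worst private cost on trees exactly, the price of anarchy on trees up to an additive constant, and its order of growth on $\delta$-hyperbolic graphs for $0\le\delta\le n$. The upper bound in Theorem 2.5 uses simultaneous swaps, which the model of [6] allows. With single swaps only, a node can also be stable because its farthest interests lie behind two different neighbors. Theorem 2.11 still gives the order $\sqrt n$ for such trees, but we have not determined their constant.

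For complete interests, the largest diameter of a swap-stable graph now lies between $\Omega(\sqrt n)$ [2] and $\mathcal O(n^{0.787})$. Lemma 3.4 uses only a short piece of each path to a common distant node. Using more of these paths may lower the exponent.
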